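# Worst-case efficiency of Bayesian Student-$t$ linear regression under normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With normal errors and regular covariates, a Student-$t$ likelihood with $\gamma$ degrees of freedom is known to multiply the asymptotic variance of least squares by a factor $\phi(\gamma)$. We study how far this extends to arbitrary designs, for the posterior mean under the prior $1/\sigma$. With a fixed number $p\ge2$ of coefficients, the worst-case asymptotic variance ratio is infinite for $1\le\gamma<\gamma_0$ and finite for $\gamma>\gamma_0$, where $\gamma_0\approx2.46$ solves $\gamma=2\phi(\gamma)$. For $\gamma\ge\gamma_0$, the worst-case asymptotic tail of the standardized error is polynomial, with index exactly $\gamma/\phi(\gamma)$. With $p$ growing and $1\le\gamma\le3$, we construct designs on which least squares is consistent while the posterior mean of a coefficient diverges in probability.

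## 1 Introduction

Consider responses $y_1,\ldots,y_n$ and a fixed design matrix $\mathbf X$ with rows $\mathbf x_1^T,\ldots,\mathbf x_n^T$. We take $\mathbf X$ in the set $\mathcal X_{n,p}$ of $n\times p$ matrices of rank $p$ whose first column consists of ones. Student linear regression models the responses as $Y_i=\mathbf x_i^T\boldsymbol\beta+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent Student variables with $\gamma$ degrees of freedom. Throughout, $\gamma\ge1$ is a fixed real number and the prior is $\pi(\boldsymbol\beta,\sigma)\propto1/\sigma$. If $n>p$, the posterior is proper for almost every response vector (Fernández and Steel, 1999). We denote the posterior mean of $\boldsymbol\beta$ by $\hat{\boldsymbol\beta}$.

The model is used as a protection against outliers (Lange et al., 1989). Our subject is what this protection costs when there are none. All probabilities are therefore computed under
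$$\mathbf Y=\mathbf X\boldsymbol\beta_0+\sigma_0\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n),$$
and the benchmark is the ordinary least squares (OLS) estimator $\hat{\boldsymbol\beta}^{\rm OLS}$.

Gagnon and Hayashi (2023) computed this cost using the theory of Bunke and Milhaud (1998). They assume that $p$ is fixed and that the covariate vectors are independent and identically distributed (IID), with $4(p+2)$ moments and some further regularity. The asymptotic covariance matrix of $\hat{\boldsymbol\beta}$ is then $\phi(\gamma)$ times that of OLS. As $\phi(4)\approx1.12$, they recommend taking $\gamma$ near 4. Later theory has mostly concerned outlier rejection (Hamura et al., 2024; Gagnon, 2025), and Ng et al. (2026) compare choices of $\gamma$ by simulation. We know of no efficiency result for this estimator under normal errors that covers all designs.

Leverage is a familiar source of trouble. Peña et al. (2009) showed that heavy-tailed errors do not protect the posterior against outliers of high leverage. Closest to our question, Morgenthaler (1991) and Stefanski (1991) observed that high-breakdown estimators can be arbitrarily inefficient at designs with leverage points, even with normal errors. He et al. (1990) relate the tails of regression estimators at a given design to their breakdown points. For the Student posterior mean, we find that the answer depends on $\gamma$.

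In Section 2, we explain why $\phi(\gamma)$ also measures the overconfidence of the likelihood, which makes it appear in an exponent.

In Section 3, we keep $p$ fixed. A design with one leverage point per covariate gives the standardized error a tail of at least $t^{-\gamma/\phi(\gamma)-o(1)}$ in large samples. For $\gamma\ge\gamma_0$, we prove that no sequence of designs gives a heavier polynomial tail. This locates the threshold for a variance bound valid over all designs at $\gamma_0$.

In Section 4, we let $p$ grow. The rare errors of Section 3 then accumulate, and for $\gamma\le3$ the posterior mean of a coefficient can be inconsistent although OLS is consistent. Appendix A contains the proofs, and Appendix B the few numerical values that they use.

## 2 Overconfidence

Let $g$ and $\Phi$ be the density and distribution function of $Z\sim\mathcal N(0,1)$. We index the scale by $b=\sqrt\gamma\,\sigma/\sigma_0$, and write the Student density and its score as
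$$f_b(z):=c_\gamma\,b^\gamma(b^2+z^2)^{-(\gamma+1)/2},\qquad \psi_b(z):=-\frac{f_b'(z)}{f_b(z)}=\frac{(\gamma+1)z}{b^2+z^2}.$$
Let $s$ be the unique solution of $\mathbb E[Z\psi_s(Z)]=1$. In the notation of Gagnon and Hayashi (2023), $s=\sqrt\gamma\,\sigma^*/\sigma_0$, where $\sigma^*$ is the pseudo-true scale. Their factor $\phi$ and the two other quantities that we need are
$$\phi(\gamma):=\frac{\mathbb E[\psi_s(Z)^2]}{\mathbb E[\psi_s'(Z)]^2},\qquad \rho(b):=\frac{\mathbb E[\psi_b(Z)^2]}{\mathbb E[\psi_b'(Z)]},\qquad \alpha(\gamma):=\frac{\gamma}{\phi(\gamma)}.$$
At scale $b$ and with a regular design, $\rho(b)$ is the limiting ratio of the sampling variance of a coefficient estimate to its posterior variance (Kleijn and van der Vaart, 2012). The next facts are elementary.

**Proposition 1.**

**(a)** *We have $\mathbb E[\psi_s'(Z)]=1$ and $\rho(s)=\phi(\gamma)=\frac{\gamma+1}{2}\left(\frac{\gamma}{s^2}-1\right)>1$.*

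**(b)** *The function $\alpha$ is continuous and strictly increasing. The equation $\alpha(\gamma)=2$ has a unique solution $\gamma_0$, and $2.43<\gamma_0<2.47$.*

| $\gamma$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\phi(\gamma)$ | 1.67 | 1.29 | 1.18 | 1.12 |
| $\alpha(\gamma)$ | 0.60 | 1.54 | 2.55 | 3.57 |

**Table 1.** The variance factor and the index $\alpha$.

Here is an informal account of the role of $\alpha$. Suppose that many ordinary observations give a slope a posterior standard deviation of 1, while one leverage point determines it to within $1/L$. Treating that point as an outlier costs a factor of about $L^{-\gamma}$ in posterior mass. It gains a factor of about $e^{G^2/2}$, where $G$ is the error of the estimate based on the ordinary observations.

By Result (a), $G$ has variance $\phi(\gamma)$, although the likelihood treats it as having variance 1. The valid leverage point is thus discarded with probability about $L^{-\gamma/\phi(\gamma)}$. When this happens, the error is at least of the order of $L$ OLS standard deviations.

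## 3 Leverage

We measure the error by
$$D:=\frac{\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\|}{\sigma_0}=\max_{\mathbf c\ne\mathbf 0}\frac{|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)|}{\operatorname{sd}(\mathbf c^T\hat{\boldsymbol\beta}^{\rm OLS})}.$$
For OLS, the corresponding $D^2$ has the $\chi_p^2$ distribution on every design. In the setting of Gagnon and Hayashi (2023), $D^2$ converges in distribution to $\phi(\gamma)\chi^2_p$. The worst-case asymptotic tail and variance ratio are
$$W_p(t):=\limsup_{n\to\infty}\sup_{\mathbf X\in\mathcal X_{n,p}}\mathbb P(D>t),\qquad \bar\phi_p(\gamma):=\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathbf X\in\mathcal X_{n,p}}\frac{\mathbb E[\min(D^2,t^2)]}{p}.$$
The truncation is the usual one that makes $\bar\phi_p$, like $\phi$, depend only on limiting distributions. The suprema are over the designs for which $\hat{\boldsymbol\beta}$ exists almost surely. For $\gamma\ge\gamma_0$ and large $n$, the proof shows that this includes every design.

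**Theorem 1.** *Fix $p\ge2$.*

**(a)** *For every $\gamma\ge1$, $W_p(t)\ge t^{-\alpha(\gamma)-o(1)}$ as $t\to\infty$.*

**(b)** *For every $\gamma\ge\gamma_0$, $W_p(t)=t^{-\alpha(\gamma)+o(1)}$ as $t\to\infty$.*

**(c)** *The ratio $\bar\phi_p(\gamma)$ is infinite if $1\le\gamma<\gamma_0$, and finite if $\gamma>\gamma_0$.*

**(d)** *If $\gamma\ge4$, there are $C$ and $n_0$, depending only on $\gamma$ and $p$, such that*
$$\mathbb E\big[(\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta_0))^2\big]\le C\operatorname{Var}(\mathbf c^T\hat{\boldsymbol\beta}^{\rm OLS})$$
*for all $n\ge n_0$, $\mathbf X\in\mathcal X_{n,p}$ and $\mathbf c\in\mathbb R^p$.*

For $p=2$, the example behind Result (a) is a simple linear regression whose covariate takes three values, the largest of them only once. It shows that no finite $\gamma$ retains the Gaussian tail of OLS over all designs. Among integers, Result (c) says that the loss of efficiency is bounded over designs exactly when $\gamma\ge3$. With $\gamma=2$, for instance, the ratio 1.29 of regular designs becomes infinite.

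The upper bound in Result (b) is the harder part, since the likelihood may be multimodal and the design may have leverage points at many scales. As in Ibragimov and Has'minskii (1981), we bound the posterior through fractional moments of likelihood ratios. The exact index comes from the inequality
$$\mathbb E\left[\left(\frac{f_s(Z-v)}{f_s(Z)}\right)^{1/\phi(\gamma)}\right]\le1\qquad\text{for all }v\in\mathbb R,\quad\text{when }\gamma\ge\gamma_0.\tag{1}$$
An expansion at $v=0$ shows that no larger exponent is possible. Inequalities of this form are called central conditions (van Erven et al., 2015). De Heide et al. (2020) identify the best exponent locally for exponential families, and globally for the normal location family with normal data. By (1), the local exponent is also the global one for these Student location families.

## 4 Dimension

The large errors in Theorem 1 are rare. With many coefficients, they become typical.

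**Theorem 2.** *Fix $\sigma_0>0$. The following hold whatever the true coefficients.*

**(a)** *If $1\le\gamma\le3$, there is a sequence of designs $\mathbf X\in\mathcal X_{n,p}$, with $p\to\infty$ and $n-p\to\infty$, along which*
$$\mathbb E\|\hat{\boldsymbol\beta}^{\rm OLS}-\boldsymbol\beta_0\|^2\to0,\qquad\text{while}\qquad|\hat\beta_2-\beta_{0,2}|\to\infty\ \text{ in probability}.$$

**(b)** *For every $\gamma\ge1$, there is such a sequence along which, in probability,*
$$\max_j|\hat\beta_j^{\rm OLS}-\beta_{0,j}|\to0,\qquad\text{while}\qquad\max_j|\hat\beta_j-\beta_{0,j}|\to\infty.$$

**(c)** *In Result (b), and in Result (a) when $\gamma<\gamma_0$, $p$ can be made to grow arbitrarily slowly with $n$.*

Earlier examples of inconsistent Bayes procedures use a multimodal error density (Diaconis and Freedman, 1986) or heteroscedastic errors (Grünwald and van Ommen, 2017). Here the errors are IID normal, the linear mean is correct, and the prior on the coefficients is flat. The designs are extreme, however, and we do not claim that they are common in practice.

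Result (a) goes beyond the threshold $\gamma_0$. For $\gamma_0\le\gamma\le3$, we add incidental parameters in the manner of Neyman and Scott (1948), so that $p/n$ is close to 1. Most residuals are then normalized sums of many errors. Such sums are nearly normal under the model, so the posterior chooses the scale that matches variances, namely $b=\sqrt{\gamma-2}$. For $\gamma=3$, this raises $\rho$ from 1.18 to 1.81 and lowers the index from 2.55 to 1.66.

Consequently, no integer below the recommended value 4 can have an efficiency guarantee that holds in all dimensions. We leave open whether $\gamma=4$ has one, whether the index in Theorem 1(a) is exact for $\gamma<\gamma_0$, and whether $\bar\phi_p(\gamma_0)$ is finite.

## A Proofs

Both estimators are regression and scale equivariant, so we set $\boldsymbol\beta_0=\mathbf 0$ and $\sigma_0=1$. The prior is proportional to $\mathrm d\boldsymbol\beta\,\mathrm db/b$. We write $B:=\cosh\log(b/s)\ge1$, and use $c,C$ for positive constants that may change from line to line. Since $\gamma\ge1$, we have $f_b(z)\le Cb/(b^2+z^2)$.

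**Proof of Proposition 1.** Let $I_j(b):=\int_0^\infty x^je^{-bx-x^2/2}\,\mathrm dx$. Then $I_0=\Phi(-b)/g(b)$ and $I_j'=-I_{j+1}$. Integration by parts gives
$$bI_0+I_1=1,\qquad bI_j+I_{j+1}=jI_{j-1}\quad(j\ge1).\tag{2}$$
From $b/(b^2+z^2)=\int_0^\infty e^{-bx}\cos(xz)\,\mathrm dx$, and then by differentiating in $b$, we obtain
$$\mathbb E\frac{Z^2}{b^2+Z^2}=I_1,\qquad\mathbb E\frac{Z^2}{(b^2+Z^2)^2}=\frac{I_2}{2b}.\tag{3}$$

Define
$$\kappa(b):=bI_1/I_2,\qquad w(b):=(bI_3/I_2)^{1/2},\qquad\eta(b):=w(b)^2/b^2.$$
By (2), $2\kappa=b^2+w^2$ and $w^2=3-I_4/I_2<3$. Each ratio $I_{j+1}/I_j$ is strictly decreasing, because its derivative is minus a variance. Hence $\kappa(b)/b$ is increasing and $\eta$ is decreasing.

Stein's identity $\mathbb E[\psi_b'(Z)]=\mathbb E[Z\psi_b(Z)]$ and (3) give
$$\rho(b)=\frac{\gamma+1}{2\kappa(b)}=\frac{\gamma+1}{b^2(1+\eta(b))}.\tag{4}$$
At $b=s$, the identity gives $\mathbb E[\psi_s'(Z)]=1$. Thus $\rho(s)=\phi(\gamma)=\mathbb E[\psi_s(Z)^2]$, which exceeds $\mathbb E[Z\psi_s(Z)]^2=1$ by the Cauchy–Schwarz inequality. Also $I_1(s)=1/(\gamma+1)$, so (2) yields $(\gamma+1)sI_2(s)=\gamma-s^2$ and $\kappa(s)=s^2/(\gamma-s^2)$. This proves Result (a).

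As $I_1$ decreases continuously from 1 to 0, $s$ is continuous and strictly increasing in $\gamma$. So is $\alpha(\gamma)=2\gamma\kappa(s)/(\gamma+1)$. The bounds on $\gamma_0$ follow from Appendix B. ∎

The next three lemmas serve the upper bounds. By (4), the first one gives (1), since $s>1.19$ when $\gamma\ge\gamma_0$ (Appendix B).

**Lemma 1.** *If $b\ge1.19$, then for all $v\in\mathbb R$,*
$$\mathbb E\left[\left(\frac{b^2+Z^2}{b^2+(Z-v)^2}\right)^{\kappa(b)}\right]\le1.$$

**Proof.** We first compare the log-likelihood ratio with the score at a larger scale, and then use a sign-change argument.

By symmetry, let $v=2a>0$. Put
$$d:=\sqrt{b^2+a^2},\qquad q(y):=\frac{2ay}{d^2+y^2},\qquad r(y):=\frac{2\kappa(b)}{d^2+y^2}\,\frac{\operatorname{artanh}q(y)}{q(y)}.$$
After the substitution $z=y+a$, the ratio in the statement is $(1+q)/(1-q)$. Since $r$ is even, the expectation equals $e^{-a^2/2}\,\mathbb E\cosh(aZ(2r(Z)-1))$. We therefore have to show that
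$$\mathbb E\cosh\big(aZ(2r(Z)-1)\big)\le\mathbb E\cosh(aZ).\tag{5}$$

*Step 1.* Let $r_d(y):=2\kappa(d)/(d^2+y^2)$ and $\lambda:=\kappa(b)/\kappa(d)\le b/d$. By Appendix B, $\eta(d)\le0.97$, so $0<r_d\le1+\eta(d)<2$.

For $|q|<1$, we have $1\le\operatorname{artanh}(q)/q\le(1-q^2)^{-1/3}$. Indeed, after multiplying by $q$ and differentiating, the upper bound reduces to $(1-q^2)^{1/3}\le1-q^2/3$. Here $|q|\le a/d$, so $1-q^2\ge b^2/d^2\ge\lambda^2$. It follows that $u:=r/r_d$ satisfies $u^3\le\lambda\le u$.

The affine function $x\mapsto u(1-ux)-\lambda(1-x)$ equals $u-\lambda\ge0$ at $x=0$. At $x=2$, it equals $u-2u^2+\lambda\ge u(1-u)^2\ge0$. Taking $x=r_d$ gives $r(1-r)\ge\lambda r_d(1-r_d)$, that is,
$$(2r-1)^2\le(1-\lambda)+\lambda(2r_d-1)^2.$$
The function $x\mapsto\cosh\sqrt x$ is increasing and convex. It is thus enough to prove (5) with $r_d$ in place of $r$.

*Step 2.* Write $w=w(d)$ and $\eta=\eta(d)$, and set
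$$P(y):=yr_d(y)=\frac{y(d^2+w^2)}{d^2+y^2},\qquad Q(y):=y-P(y)=\frac{y(y^2-w^2)}{d^2+y^2}.$$
With $c_j:=a^2/(\pi j)^2$, Euler's product for $\sinh$ gives
$$\cosh(ay)-\cosh(ay(2r_d-1))=2\sinh(aP)\sinh(aQ)=2a^2PQ\,S(y),$$
where $S(y):=\prod_{j\ge1}(1+c_jP^2)(1+c_jQ^2)$.

By (3) and the definition of $\kappa(d)$, $\mathbb E[P(Z)Q(Z)]=0$. Moreover, $PQ\le0$ for $y^2\le w^2$ and $PQ\ge0$ for $y^2\ge w^2$. It suffices to show that $S(y)-S(w)$ has the same signs, for then $\mathbb E[PQS]=\mathbb E[PQ(S-S(w))]\ge0$.

We compare the products factor by factor. We have
$$P^2-w^2=\frac{(y^2-w^2)(d^4-w^2y^2)}{(d^2+y^2)^2},$$
and hence
$$(1+c_jP^2)(1+c_jQ^2)-(1+c_jw^2)=\frac{c_j(y^2-w^2)}{(d^2+y^2)^2}\Big[d^4-w^2y^2+(1+c_jP^2)y^2(y^2-w^2)\Big].$$
It remains to check that the square bracket is non-negative. If $y^2\ge w^2$, it is at least $d^4-w^4+(y^2-w^2)^2\ge0$.

If $\xi:=y^2/w^2<1$, then $P^2\le w^2$. Since $a\le d$, we get $(1+c_jP^2)\eta^2\le\eta^2+\eta w^4/\pi^2$. This is below 1.44 in both of the following cases:

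- for $d\ge1.4$, because $\eta\le0.8$ (Appendix B) and $w^2<3$;
- for $d<1.4$, because $\eta^2\le0.95$ and $w^2<1.96$.

The bracket divided by $d^4$ is therefore at least $1-0.95\xi-1.44\xi(1-\xi)\ge(1-1.2\xi)^2\ge0$. ∎

For $\theta\in(0,1)$, we put $k:=\theta(\gamma+1)/2$, $\omega(z):=g(z)f_s(z)^{-\theta}$ and
$$\Lambda(v,b):=\mathbb E\left[\left(\frac{f_b(Z-v)}{f_s(Z)}\right)^\theta\right]=\int\omega(z)f_b(z-v)^\theta\,\mathrm dz.$$

**Lemma 2.** *Consider either of the following cases:*

*(i) $\theta<s^2/(\gamma+1)$ and $\mathcal B=(0,\infty)$;*

*(ii) $\gamma\ge\gamma_0$, $\theta<1/\phi(\gamma)$, and $\mathcal B$ is a sufficiently short closed interval centred at $s$.*

*Then there is $c\in(0,1]$ such that*
$$\Lambda(v,b)\le B^{-c}(1+cv^2/B^2)^{-k}\qquad\text{for all }v\in\mathbb R,\ b\in\mathcal B.\tag{6}$$
*Also, for each fixed $b$ and $\theta<\min\{1,b^2/(\gamma+1)\}$, there is $c>0$ such that $\mathbb E[(f_b(Z-v)/f_b(Z))^\theta]\le(1+cv^2)^{-k}$ for all $v$.*

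**Proof.** By (4), $\theta<1/\phi(\gamma)<1$ in both cases. We treat three regions.

*Far from $(0,s)$.* Using $1+v^2/B^2\le2(1+z^2)(1+(z-v)^2/B^2)$, we get
$$(1+v^2/B^2)^k\Lambda(v,b)\le C\int(1+z^2)^k\omega(z)\,F(z-v)\,\mathrm dz,\qquad F(x):=(1+x^2/B^2)^kf_b(x)^\theta.$$
The function $(1+z^2)^k\omega(z)$ is bounded and integrable. If $b\ge s$, then $F\le Cb^{-\theta}$. If $b<s$, then $F\le Cb^{\theta\gamma}$ on $|x|\ge1$, and $F\le C(b^\epsilon|x|^{-1-\epsilon})^\theta$ on $|x|<1$, where we choose $\epsilon\in(0,1)$ with $\theta(1+\epsilon)<1$. Thus, for some $c_0>0$,
$$\Lambda(v,b)\le CB^{-c_0}(1+v^2/B^2)^{-k}.$$

Take $R$ large and $c\le\min(1/R,c_0/2)$. If $B\ge R$, the constant $C$ is absorbed by $B^{-c_0/2}$. If $V:=v^2/B^2\ge R$, it is absorbed by $((1+cV)/(1+V))^k\le(2/R)^k$. Hence (6) holds for all small $c$ outside a fixed compact set.

*Near $(0,s)$.* In the coordinates $(v,\log b)$, $\Lambda$ equals 1 and has zero gradient at this point. The mixed second derivative vanishes because $\Lambda$ is even in $v$. The second derivative in $v$ is $\theta(\theta\phi(\gamma)-1)<0$.

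The score for $\log b$ is $z\psi_b(z)-1$. At $b=s$, its expected derivative is $-(\gamma+1)sI_2(s)=-(\gamma-s^2)$. Its variance is $\gamma-s^2\phi(\gamma)$, because $(s^2+z^2)\psi_s^2=(\gamma+1)z\psi_s$. The second derivative in $\log b$ is therefore
$$\theta\big[\theta(\gamma-s^2\phi(\gamma))-(\gamma-s^2)\big]<0.$$
So (6) holds for all small $c$ in a fixed neighbourhood of $(0,s)$.

*The remaining compact set.* There, the right side of (6) tends uniformly to 1 as $c\to0$. It is enough to show that $\Lambda<1$.

In case (ii), Lemma 1 and the strict Jensen inequality give $\Lambda(v,s)<1$ for $v\ne0$. Continuity concludes if $\mathcal B$ is short enough.

In case (i), $2k<s^2$, so both $\omega$ and $f_b^\theta$ are strictly decreasing in $|z|$. For $v>0$, reflection about $v/2$ gives
$$\Lambda(0,b)-\Lambda(v,b)=\int_{v/2}^\infty\big(\omega(z)-\omega(z-v)\big)\big(f_b(z)^\theta-f_b(z-v)^\theta\big)\,\mathrm dz>0.$$
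Next, differentiating $\Lambda(0,b)=b^{1-\theta}\int\omega(bx)f_1(x)^\theta\,\mathrm dx$ gives
$$b\,\partial_b\Lambda(0,b)=\mathbb E\big[\chi(Z)(f_b(Z)/f_s(Z))^\theta\big],\qquad\chi(z):=1-\theta-z^2+\theta z\psi_s(z).$$
We have $\mathbb E\chi(Z)=0$. As a function of $z^2$, $\chi$ is concave and positive at 0, so it changes sign once. The ratio $f_b/f_s$ is strictly increasing in $z^2$ if $b>s$, and strictly decreasing if $b<s$. The derivative thus has the sign of $s-b$, and $\Lambda(0,b)<1$ for $b\ne s$.

The last assertion follows from the same three steps in the variable $v$ alone, with $s$ replaced by $b$. The second derivative at 0 is then $\theta\,\mathbb E[\psi_b'(Z)](\theta\rho(b)-1)$, which is negative by (4). ∎

The next lemma is the source of the uniformity over designs. Its proof removes rows of high leverage one at a time, an idea used by Dunagan and Vempala (2004) for outlier removal.

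**Lemma 3.** *Let $\mathbf u_1,\ldots,\mathbf u_n\in\mathbb R^p$ satisfy $\sum_i\mathbf u_i\mathbf u_i^T=\mathbf I_p$. For $\mathbf h\in\mathbb R^p$, put $v_i:=\mathbf u_i^T\mathbf h$ and*
$$\Omega(\mathbf h):=\prod_i(1+v_i^2)^{1/2},\qquad\Delta(\mathbf h):=\det\Big(\sum_i\frac{\mathbf u_i\mathbf u_i^T}{1+v_i^2}\Big)^{1/2}.$$
*Then $\|\mathbf h\|\le\Omega$ and $\Delta\ge1/\Omega$. For $\epsilon>0$, $\int\Omega^{-\epsilon}\Delta\,\mathrm d\mathbf h$ is bounded by a constant depending only on $p$ and $\epsilon$.*

**Proof.** The first inequality follows from $\|\mathbf h\|^2=\sum_iv_i^2$. By the Cauchy–Binet formula, $\Delta^2$ is a weighted average of products of $p$ of the numbers $(1+v_i^2)^{-1}$, which gives the second.

For an integer $R\ge1$, let $\mathcal H_R:=\{\Omega\le e^R\}$. On this set, $\sum_i\min(1,v_i^2)\le2R/\log2\le3R$.

For a set $\mathcal T$ of indices, let $\mathbf S:=e^{-2R}\mathbf I_p+\sum_{i\notin\mathcal T}\mathbf u_i\mathbf u_i^T$. Start from $\mathcal T=\varnothing$. While some $i\notin\mathcal T$ has $\mathbf u_i^T\mathbf S^{-1}\mathbf u_i>1/(6R)$, add it to $\mathcal T$ and update $\mathbf S$. Each step multiplies $\det\mathbf S$ by $1-\mathbf u_i^T\mathbf S^{-1}\mathbf u_i\le e^{-1/(6R)}$. The determinant starts below $2^p$ and never falls below $e^{-2Rp}$, so the process stops with $|\mathcal T|\le18pR^2$.

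At that point, $v_i^2\le\mathbf h^T\mathbf S\mathbf h/(6R)$ for all $i\notin\mathcal T$. On $\mathcal H_R$, at most $3R$ indices have $|v_i|>1$. Therefore
$$\mathbf h^T\mathbf S\mathbf h\le1+3R+\tfrac12\mathbf h^T\mathbf S\mathbf h,\qquad\text{so}\qquad\mathbf h^T\mathbf S\mathbf h\le8R.$$
Write $\mathbf S=\sum_{j=1}^p\mathbf e_j\mathbf e_j^T$, where the $\mathbf e_j$ are the columns of $\mathbf S^{1/2}$. On $\mathcal H_R$, we have $|\mathbf e_j^T\mathbf h|\le\sqrt{8R}$ and $|v_i|\le e^R$.

The matrix defining $\Delta$ is at most $\mathbf S+\sum_{i\in\mathcal T}\mathbf u_i\mathbf u_i^T/(1+v_i^2)$. The Cauchy–Binet formula and the subadditivity of the square root give
$$\Delta\le\sum_J|\det J|\prod_{i:\,\mathbf u_i\in J}(1+v_i^2)^{-1/2},$$
where $J$ runs over the choices of $p$ vectors among the $\mathbf e_j$ and the $\mathbf u_i$, $i\in\mathcal T$.

In each non-zero term, take as variables the inner products of $\mathbf h$ with the vectors of $J$. The integral of that term over $\mathcal H_R$ is at most a product of $p$ factors, each equal to $2\sqrt{8R}$ or $2\operatorname{arsinh}(e^R)$, and so at most $6R$. Hence $\int_{\mathcal H_R}\Delta\,\mathrm d\mathbf h\le(19pR^2)^p(6R)^p$. Multiplying by $e^{-\epsilon(R-1)}$ and summing over $R$ completes the proof. ∎

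The next two lemmas provide the examples. For $b>0$, $L>1$ and an integer $m\ge2$, let $T_{m,L}(b)$ be the mean of the density in $x$ proportional to
$$f_b(Z_0-Lx)\prod_{i=1}^mf_b(Z_i-x/\sqrt m),$$
where $Z_0,\ldots,Z_m$ are IID standard normal. This is the posterior mean of a slope when the intercept and the scale are known. Its distribution is symmetric about 0.

**Lemma 4.** *Let $q>\gamma/\rho(b)$. For every sufficiently large $L$, there is $m$ such that $\mathbb P(T_{m,L}(b)>1)\ge L^{-q}$.*

**Proof.** Put $a:=\mathbb E[\psi_b'(Z)]$, and
$$G_m:=\frac1{a\sqrt m}\sum_{i=1}^m\psi_b(Z_i),\qquad R_m(x):=\prod_{i=1}^m\frac{f_b(Z_i-x/\sqrt m)}{f_b(Z_i)},\qquad\pi_m:=\frac{R_m}{\int R_m}.$$
As $\psi_b''$ is bounded, $\log R_m(x)=aG_mx-ax^2/2+o_{\mathbb P}(1)$ uniformly on compact sets. Also, $G_m$ converges in distribution to $G\sim\mathcal N(0,\rho(b)/a)$.

Since $(\log R_m)''\ge-C$, we have $\int R_m\ge c\sup R_m\ge c\max\{1,R_m(x)\}$ for every $x$. Hence $\pi_m\le CR_m^\theta$. For small $\theta$, Lemma 2 gives $\mathbb E\pi_m(x)\le C(1+cx^2/m)^{-km}$. This bound decreases in $m$ and is integrable for large $m$, which controls the tails of $\pi_m$. The total variation distance between $\pi_m$ and $\mathcal N(G_m,1/a)$ therefore tends to 0 in probability.

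Both $f_b(Z_0-Lx)$ and $xf_b(Z_0-Lx)$ are bounded in $x$. So $T_{m,L}(b)$ converges in distribution to the mean $T_L$ of the density proportional to $f_b(Z_0-Lx)e^{aGx-ax^2/2}$, with $G$ independent of $Z_0$.

Suppose that $|Z_0|\le1$ and $G\ge2$. The sign of $T_L-1$ is that of
$$\int(x-1)f_b(Z_0-Lx)e^{aGx-ax^2/2}\,\mathrm dx.$$
The region $x<1$ contributes at least $-Ce^{aG}/L$. The interval $[G,G+1]$ contributes at least $c(LG)^{-\gamma-1}e^{aG^2/2}$, and the rest is non-negative. Given $\epsilon>0$ and $L$ large, the integral is thus positive whenever $aG^2/2\ge(\gamma+\epsilon)\log L$. The normal tail gives
$$\mathbb P(T_L>1)\ge L^{-(\gamma+\epsilon)/\rho(b)-o(1)}.$$
This exceeds $L^{-q}$ for small $\epsilon$ and large $L$, and the portmanteau theorem provides $m$. ∎

We now define the designs. They have an intercept $\mu$ and two kinds of observations.

- There are $N$ *blocks*. Block $j$ has its own coefficient $\xi_j$. It contains one observation with mean $\mu+L\xi_j$ and $m$ observations with mean $\mu+\xi_j/\sqrt m$.
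- There are $K$ *groups* of $M$ observations, with $K$ a multiple of 3. Group $l$ has mean vector $\mu\mathbf 1+\boldsymbol\zeta_l$, where $\boldsymbol\zeta_l$ is a free vector with zero sum, represented by $M-1$ coefficients.

The design has full rank, with $n=N(m+1)+KM$ and $p=1+N+K(M-1)$. The OLS estimator of $\mu$ has variance at most $1/K$. Consequently, as $K\to\infty$ with the rest fixed,
$$\operatorname{Cov}(\hat\xi_1^{\rm OLS},\ldots,\hat\xi_N^{\rm OLS})\to(1+L^2)^{-1}\mathbf I_N.\tag{7}$$

**Lemma 5.** *Fix $N,m,L$ and $\epsilon>0$. Consider either of the following cases:*

*(i) $\bar b=s$ and $M=1$;*

*(ii) $\gamma>2$, $\bar b=\sqrt{\gamma-2}$ and $M$ is sufficiently large.*

*For all sufficiently large $K$, the posterior mean exists almost surely, and*
$$\mathbb P\Big(\sum_{j=1}^N|\hat\xi_j-T_j|>\epsilon\Big)<\epsilon,$$
*where $T_1,\ldots,T_N$ are the IID copies of $T_{m,L}(\bar b)$ computed from the blocks.*

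**Proof.** We show that the groups determine $(\mu,b)$, and then add the blocks.

*Step 1: the likelihood of a group.* Let $F_M$ be the density of $M^{-1/2}$ times a sum of $M$ independent variables with density $f_1$. After integrating out $\boldsymbol\zeta_l$, group $l$ contributes a constant times
$$b^{-1}F_M\big((U_l-\sqrt M\mu)/b\big),$$
where the normalized group sums $U_l$ are IID standard normal.

We have $F_M(x)=\mathbb E[V^{-1/2}g(xV^{-1/2})]$, where $V$ is an average of $M$ independent $1/\chi^2_\gamma$ variables. Thus $F_M$ is strictly decreasing in $|x|$. Moreover, with constants not depending on $M$,
$$ce^{-Cx^2}\le F_M(x)\le C/(1+x^2).\tag{8}$$
This is clear in case (i). In case (ii), the upper bound follows from $\mathbb EV^{-1}\le\gamma$ and $\mathbb EV=\bar b^{-2}$, and the lower bound from the law of large numbers for $V$. These facts also give $\mathbb E|V^{-1/2}-\bar b|\to0$, so $F_M(x)\to\bar b\,g(\bar bx)$ uniformly as $M\to\infty$.

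Let $\mathcal L(\mu,b)$ be the expected logarithm of the contribution of a group. It is continuous, and $\mathcal L(\mu,b)<\mathcal L(0,b)$ for $\mu\ne0$. By (8), the maximizers of $\mathcal L(0,\cdot)$ lie in a compact subset of $(0,\infty)$ not depending on $M$.

In case (i), $b\,\partial_b\mathcal L(0,b)=(\gamma+1)I_1(b)-1$, so the only maximizer is $s$. In case (ii), dominated convergence shows that $\mathcal L(0,b)$ tends locally uniformly to $-\log b-\bar b^2/(2b^2)$ plus a constant. This limit has its unique maximum at $\bar b$. Given $\delta\in(0,\bar b)$, we may therefore assume that all the maximizers of $\mathcal L$ lie in
$$\mathcal U:=\{|\mu|<\delta,\ |b-\bar b|<\delta\}.$$

*Step 2: concentration.* Let $\Pi_K$ be the posterior of $(\mu,b)$ given the groups alone. We claim that, for every $r\ge0$,
$$\int_{\mathcal U^c}B^r\,\mathrm d\Pi_K\to0\quad\text{almost surely as }K\to\infty.\tag{9}$$
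We follow Wald (1949) and Berk (1966). Wald's argument gives the following. Consider IID upper semicontinuous random functions on a compact metric space, with an integrable upper envelope. Almost surely, the limit superior of the maximum of their average is at most the maximum of their expectation.

Take three groups, and let $\tau$ be the smallest gap between their $U_l$. Two of the three satisfy $|U_l-\sqrt M\mu|\ge\tau/2$. By (8), their joint likelihood is at most
$$Cb/(b^2+\tau^2/4)^2\le C\tau^{-3},$$
and $\mathbb E|\log\tau|<\infty$. This joint likelihood also tends to 0 as $(\mu,\log b)\to\infty$. We can thus apply Wald's result to the log-likelihoods of triples, on the one-point compactification of $\mathcal U^c$.

First set aside a fixed number of triples, large enough for $B^r$ times their likelihood to be integrable against $\mathrm d\mu\,\mathrm db/b$. This is possible because one factor is integrable in $\mu$, and each further triple is at most a random constant times $B^{-1}$. For some $\epsilon_1>0$, the likelihood of the other triples is eventually at most $\exp(K(\max\mathcal L-2\epsilon_1))$ on $\mathcal U^c$.

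The normalizing constant is eventually at least $\exp(K(\max\mathcal L-\epsilon_1))$. This follows from Jensen's inequality on a small ball around a maximizer and the strong law of large numbers. The two bounds prove (9).

*Step 3: the blocks.* Let $A_0(\mu,b)$ be the integral over $\xi_1,\ldots,\xi_N$ of the likelihood of the blocks. Let $A_j(\mu,b)$ be the same integral with an extra factor $\xi_j$. Then
$$\hat\xi_j=\frac{\int A_j\,\mathrm d\Pi_K}{\int A_0\,\mathrm d\Pi_K},\qquad T_j=\frac{A_j(0,\bar b)}{A_0(0,\bar b)}.$$
For fixed data, these functions are continuous, $A_0$ is positive, and all are bounded in absolute value by $CB^r$ for some $r$, uniformly in $\mu$. For the bound, let $r_0$ and $r_1$ be the residuals of the first two observations of block $j$. Then $|\xi_j|\le C(1+|r_0|+|r_1|)$, while $|z|f_b(z)\le C$ and $f_b\le C/b$. A third factor of the block is integrable in $\xi_j$.

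Similarly, every coefficient is bounded by a constant times one plus the sum of all the absolute residuals. Its first absolute moment is then bounded using likelihoods with at most one observation deleted. These are integrable for large $K$ by the bounds above, so the posterior mean exists.

By continuity, we can choose $\delta$ such that $\sum_j\sup_{\mathcal U}|A_j/A_0-T_j|<\epsilon/2$ with probability above $1-\epsilon/2$. This choice does not involve $M$ or $K$. By (9), $\hat\xi_j$ differs from a weighted average of $A_j/A_0$ over $\mathcal U$ by a term that tends to 0 almost surely. The lemma follows. ∎

**Proof of Theorem 1.** We begin with Result (a). Let $q>\alpha(\gamma)=\gamma/\rho(s)$, and take $L$ and $m$ from Lemma 4 with $b=s$. Use the design above with $N=p-1$ and $M=1$. By (7), $D\ge L|\hat\xi_1|$ for large $K$. By Lemma 5, $\hat\xi_1\to T_1$ in probability as $K\to\infty$. Hence $W_p(L/2)\ge L^{-q}$ for all large $L$, which proves Result (a).

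We next bound posterior moments for an arbitrary design. In this part, no constant depends on $n$ or $\mathbf X$. Put $\mathbf u_i:=(\mathbf X^T\mathbf X)^{-1/2}\mathbf x_i$ and $\mathbf h:=(\mathbf X^T\mathbf X)^{1/2}\boldsymbol\beta$, so that $D$ is the norm of the posterior mean of $\mathbf h$. With $v_i:=\mathbf u_i^T\mathbf h$ and $r_i:=Z_i-v_i$, define
$$\ell(\mathbf h,b):=\prod_if_b(r_i),\qquad\mathbf A(\mathbf h,b):=\sum_i\frac{\mathbf u_i\mathbf u_i^T}{b^2+r_i^2}.$$
The posterior $\Pi$ has density $\ell/\int\ell$ with respect to $\mathrm d\mathbf h\,\mathrm db/b$.

*Step 1: a pointwise bound on the posterior density.* We use the tangent-line bound for the logarithm, as in the EM algorithm for this model. For all $\boldsymbol\delta\in\mathbb R^p$ and $t\in\mathbb R$,
$$\log\frac{\ell(\mathbf h+\boldsymbol\delta,be^t)}{\ell(\mathbf h,b)}\ge n\gamma t-\frac{\gamma+1}2\sum_i\frac{b^2(e^{2t}-1)-2r_i\mathbf u_i^T\boldsymbol\delta+(\mathbf u_i^T\boldsymbol\delta)^2}{b^2+r_i^2}.$$
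For $|t|\le1$, we have $e^{2t}-1\le2t+5t^2$. On the symmetric set $\{nt^2\le1,\ \boldsymbol\delta^T\mathbf A\boldsymbol\delta\le1\}$, the right side is thus at least a linear function of $(\boldsymbol\delta,t)$ minus $3(\gamma+1)$. Integrating over this set and using Jensen's inequality gives
$$\int\ell\ge c\,n^{-1/2}\,\ell(\mathbf h,b)\det\mathbf A(\mathbf h,b)^{-1/2}.$$

This holds at every point. At $(\mathbf 0,s)$, it gives $\int\ell\ge c\,n^{-1/2}\ell(\mathbf 0,s)$. Taking the geometric mean of the two bounds, with weights $1-\theta$ and $\theta$, we obtain
$$\frac{\ell(\mathbf h,b)}{\int\ell}\le C\sqrt n\left(\frac{\ell(\mathbf h,b)}{\ell(\mathbf 0,s)}\right)^\theta\det\mathbf A(\mathbf h,b)^{(1-\theta)/2}.\tag{10}$$

*Step 2: expectation.* Let $\tilde{\mathbb E}$ denote expectation when the $Z_i$ are independent with densities $\omega(z)f_b(z-v_i)^\theta/\Lambda(v_i,b)$. By Jensen's inequality, the expectation of the right side of (10) is at most
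$$C\sqrt n\,\big(\tilde{\mathbb E}\det\mathbf A\big)^{(1-\theta)/2}\prod_i\Lambda(v_i,b).$$
The determinant is affine in each of the independent weights $1/(b^2+r_i^2)$. Hence $\tilde{\mathbb E}\det\mathbf A=\det\tilde{\mathbb E}\mathbf A$.

The ratio $(b^2+(z-v)^2)/(1+v^2)$ and its reciprocal are both at most $CB^2(1+z^2)$, and $\omega$ has moments of all orders. Therefore
$$\tilde{\mathbb E}\frac1{b^2+r_i^2}=\frac{\int\omega(z)(b^2+(z-v_i)^2)^{-k-1}\,\mathrm dz}{\int\omega(z)(b^2+(z-v_i)^2)^{-k}\,\mathrm dz}\le\frac{CB^{4k+2}}{1+v_i^2}.$$

*Step 3: integration.* Let $\theta$, $\mathcal B$ and $c$ be as in Lemma 2, and let $0\le q<\theta\gamma$. Apply (6) and the inequality $1+v_i^2\ge1+cv_i^2/B^2$, and take $\sqrt c\,\mathbf h/B$ as the new variable. For every measurable $\mathcal B'\subset\mathcal B$,
$$\mathbb E\int_{b\in\mathcal B'}\|\mathbf h\|^q\,\mathrm d\Pi\le C\sqrt n\int_{\mathcal B'}B^{C-cn}\,\frac{\mathrm db}b\ \int\|\mathbf h\|^q\,\Omega^{-\theta(\gamma+1)}\Delta^{1-\theta}\,\mathrm d\mathbf h.$$
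By Lemma 3, the last integrand is at most $\Omega^{q-\theta\gamma}\Delta$, whose integral is bounded. Thus
$$\mathbb E\int_{b\in\mathcal B'}\|\mathbf h\|^q\,\mathrm d\Pi\le C\sqrt n\int_{\mathcal B'}B^{C-cn}\,\frac{\mathrm db}b.\tag{11}$$
Since $B=\cosh\log(b/s)$, the right side is bounded for $n\ge n_0$. It tends to 0 if $\mathcal B'$ avoids a neighbourhood of $s$.

We now prove Result (b). Let $\gamma\ge\gamma_0$ and $1\le q<\alpha(\gamma)$. Choose $\theta\in(q/\gamma,1/\phi(\gamma))$, and take $\mathcal B$ from case (ii) of Lemma 2. Then
$$D\le\Big(\int_{b\in\mathcal B}\|\mathbf h\|^q\,\mathrm d\Pi\Big)^{1/q}+\int_{b\notin\mathcal B}\|\mathbf h\|\,\mathrm d\Pi.$$
By (11), the first term has a bounded $q$th moment. For the second, (4) gives $\gamma s^2/(\gamma+1)=\alpha(\gamma)/(1+\eta(s))>1$, because $\alpha(\gamma)\ge2$ and $\eta(s)<1$. We may therefore apply (11) to the first moment in case (i), with another $\theta$. It shows that the expectation of the second term tends to 0 uniformly in $\mathbf X$. Markov's inequality now gives $W_p(t)\le Ct^{-q}$. Together with Result (a), this proves Result (b).

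Result (c) follows from Results (a) and (b), Proposition 1(b), and the inequalities
$$\sup_{t>0}t^2W_p(t)\le p\,\bar\phi_p(\gamma)\le\int_0^\infty2t\,W_p(t)\,\mathrm dt.$$
The second one is the reverse Fatou lemma, applied on bounded intervals.

For Result (d), $\gamma\ge4$ implies $s>1.6$ (Appendix B), so $\gamma s^2/(\gamma+1)>2$. Hence (11) applies in case (i) with $q=2$ and $\mathcal B'=(0,\infty)$. It gives $\mathbb ED^2\le C$ for $n\ge n_0$, which implies the claim. ∎

**Proof of Theorem 2.** For Result (a), use case (i) of Lemma 5 if $\gamma<\gamma_0$, and case (ii) if $\gamma_0\le\gamma\le3$. In both cases, $\gamma/\rho(\bar b)<2$. In the first, this is Proposition 1. In the second, $\bar b\le1$, so (4) and Appendix B give
$$\frac{\gamma}{\rho(\bar b)}=\frac{2\gamma}{\gamma+1}\,\kappa(\bar b)\le\frac32\,\kappa(1)<2.$$

Choose $\gamma/\rho(\bar b)<q<r<2$. For each large integer $L$, take $m$ from Lemma 4 and $N:=\lceil L^r\rceil$. Then choose $M$ and $K\ge L$ such that Lemma 5 holds with $\epsilon=1/L$, and such that the covariance matrix in (7) is at most $L^{-2}\mathbf I_N$.

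Reparametrize linearly by
$$\beta_1:=\mu,\qquad\beta_2:=\xi_1+\cdots+\xi_N,\qquad\beta_{j+1}:=\xi_j\quad(2\le j\le N).$$
Rescale the columns belonging to the $\boldsymbol\zeta_l$ so that their coefficients have total OLS variance at most $1/L$. These changes preserve the flat prior and the column of ones. We obtain
$$\mathbb E\|\hat{\boldsymbol\beta}^{\rm OLS}\|^2\le\frac2L+\frac{2N}{L^2}\to0,\qquad\hat\beta_2-\sum_{j=1}^NT_j\to0\ \text{ in probability}.$$

The number $N_1$ of indices with $|T_j|>1$ is binomial with mean at least $L^{r-q}$, so $N_1\to\infty$ in probability. Given the $|T_j|$, the signs of the non-zero $T_j$ are independent and uniform. By Erdős (1945), a sum with independent uniform signs and $N_1$ terms of size at least 1 falls in a given open interval of length 2 with probability at most
$$2^{-N_1}\binom{N_1}{\lfloor N_1/2\rfloor}=O(N_1^{-1/2}).$$
Hence $|\sum_jT_j|\to\infty$ in probability, which proves Result (a).

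For Result (b), use case (i) of Lemma 5 with $q>\alpha(\gamma)$ and $N:=\lceil L^{q+1}\rceil$. Choose $m$ and $K$ as before, and set $\beta_1:=\mu$ and $\beta_{j+1}:=\sqrt L\,\xi_j$. Each OLS coordinate is centred normal with variance at most $1/L$, so
$$\mathbb E\max_j|\hat\beta_j^{\rm OLS}|\le\sqrt{2\log(2p)/L}\to0.$$
Some $T_j$ exceeds 1 with probability at least $1-e^{-L}$. Thus $\max_j|\hat\beta_j|\ge\sqrt L/2$ with probability tending to 1.

Finally, in case (i), $p=N+1$ does not depend on $K$, and $K$ may be taken as large as we like. This proves Result (c). ∎

## B Numerical values

The proofs use five values of $I_0(b)=\Phi(-b)/g(b)$, which can be read from normal tables. The other rows of Table 2 follow from
$$I_1=1-bI_0,\qquad I_2=I_0-bI_1,\qquad\kappa=bI_1/I_2,\qquad\eta=2\kappa/b^2-1.$$
The degrees of freedom for which $s=b$ are $\gamma=1/I_1-1$, and then $\alpha(\gamma)=2bI_0\kappa$.

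| $b$ | 1 | 1.19 | 1.2 | 1.4 | 1.6 |
|---|---|---|---|---|---|
| $I_0(b)$ | 0.65568 | 0.59548 | 0.59257 | 0.53936 | 0.49404 |
| $\kappa(b)$ | 1.106 | 1.394 | 1.410 | 1.745 | 2.111 |
| $\eta(b)$ | 1.212 | 0.969 | 0.958 | 0.780 | 0.650 |
| $\gamma$ for which $s=b$ | 1.904 | 2.432 | 2.461 | 3.083 | 3.772 |
| $\alpha(\gamma)$ | 1.450 | 1.976 | 2.005 | 2.635 | 3.338 |

**Table 2.** Values used in the proofs.

With the monotonicity properties established in the proof of Proposition 1, the table gives all the numerical facts used above:

- $2.43<\gamma_0<2.47$;
- $s>1.19$ for $\gamma\ge\gamma_0$, and $s>1.6$ for $\gamma\ge4$;
- $\eta(b)\le0.97$ for $b\ge1.19$, and $\eta(b)\le0.8$ for $b\ge1.4$;
- $\kappa(1)<4/3$.

Table 1 is obtained from Proposition 1(a) with $s=0.612$, $1.036$, $1.374$ and $1.662$ for $\gamma=1,2,3$ and $4$.
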